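# THE NUMBER OF MULTIPLIERS IN SECOND-ORDER CONDITIONS FOR CONTROL PROBLEMS WITH A DIAMETER CONSTRAINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The second-order rule of Páles and Zeidan admits state constraints that couple several times, such as a bound on the diameter of the trajectory, and it lets the multiplier vary with the critical direction. We find the dimensions in which this dependence can be removed for the diameter bound. Consider a fully actuated $C^2$ problem in $\mathbf R^n$ with free endpoints and an injective optimal trajectory. Assume that the optimal control is piecewise continuous, or that the dynamics are affine and the integrand is strictly convex in the control. If $n\le3$, the multiplier is unique and therefore serves all directions. For every $n\ge4$ we construct a smooth problem of this class, with a unique global solution, in which the rule needs continuum many multipliers and each multiplier has infinite index. If the strengthened Legendre condition and quadratic growth are also required, neither the number nor the index has a finite bound.

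## 1. INTRODUCTION

Second-order necessary conditions that avoid strong constraint qualifications provide a separate multiplier for each critical direction (see, e.g., [13], [14], [15]). Whether one multiplier can serve all directions has been studied at length in nonlinear programming. Examples of Arutyunov and Anitescu show that in general it cannot (see [3] and [6, Section 3]), while it can under various rank conditions ([1], [2], [5], [6]). With finitely many scalar constraints, one may at least keep to multipliers whose second variation has finite index [4]. For state constraints $g(t,x(t))\le0$, the usual linear independence hypothesis makes the multiplier unique (see [7]).

Páles and Zeidan [15, Theorem 4] also allow inequalities that involve the state at several times, and they illustrate this by a bound on the diameter of the trajectory. The results above do not say whether the dependence on the direction is needed there. Indeed, one point of a trajectory can be an end of infinitely many diameters, with linearly dependent directions.

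We show that the answer changes between dimensions three and four, from the smallest possible number of multipliers to the largest. In Section 4 we prove that one multiplier suffices for $n\le3$. This holds for fully actuated problems with free endpoints and an injective optimal trajectory, if the optimal control is piecewise continuous or the problem is control-affine with an integrand strictly convex in the control. Nothing is assumed about the set of active pairs of times.

In Sections 5 and 6 we construct, for each $n\ge4$, a problem of the same class that needs $2^{\aleph_0}$ multipliers, all of infinite index. A variant satisfies the strengthened Legendre condition and quadratic growth, and needs more than any prescribed finite number. If the constraints could be chosen freely, such examples could be made by stacking finite-dimensional ones. Here the system is $x'=u$, the only constraint is the convex diameter bound, and only the integrand is free. On the directions that we use, the multipliers differ solely through the envelope term $\sigma$ of [13] and [15].

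The positive result rests on Section 3, which concerns measures in equilibrium on the diameters of a compact set in $\mathbf R^3$. For finite sets the argument is known (see [9, Section 7]). We use the solution of Vázsonyi's problem ([11], [12], [16]) and estimates of the kind found in [17]. That diameters behave differently in $\mathbf R^4$ is familiar from Lenz's configuration [10]. Measures on pairs of points occur as multipliers for lower bounds on distances in [8].

## 2. THE MULTIPLIER RULE

Let $K\colon[0,T]\times\mathbf R^n\times\mathbf R^m\to\mathbf R^n$ and $L\colon[0,T]\times\mathbf R^n\times\mathbf R^m\to\mathbf R$ be of class $C^2$, and let $d>0$. We always assume that the system is *fully actuated*, that is, $K_u$ has rank $n$ everywhere. The problem $(\mathscr D)$ is to minimize
$$J(x,u)=\int_0^TL(t,x(t),u(t))\,dt$$
subject to

(i) $x'(t)=K(t,x(t),u(t))$ for a.e. $t\in[0,T]$;

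(ii) $|x(s)-x(t)|^2-d^2\le0$ for $(s,t)\in[0,T]^2$.

Here $x$ is absolutely continuous, $u$ is bounded and measurable, and the endpoints are free. Local solutions refer to the uniform norm of $(x,u)$.

Fix an admissible arc $(\hat x,\hat u)$, and let a hat denote evaluation along it. Put
$$\hat g(s,t)=|\hat x(s)-\hat x(t)|^2-d^2,\qquad \hat g'(s,t;\xi)=2\langle\hat x(s)-\hat x(t),\xi(s)-\xi(t)\rangle .$$
The pair $(s,t)$ is *active* if $\hat g(s,t)=0$. At points of the boundary of $\{\hat g<0<\hat g'\}$ where $\hat g=\hat g'=0$, define
$$\sigma(s,t;\xi)=\liminf\frac{\hat g'(s',t';\xi)^2}{4\hat g(s',t')},\tag{1}$$
where $(s',t')\to(s,t)$ within $\{\hat g<0<\hat g'\}$. At all other points put $\sigma=0$.

A pair $(\xi,\eta)$, with $\xi$ absolutely continuous and $\eta$ bounded and measurable, is a *regular critical direction* if

- $\xi'=\widehat K_x\xi+\widehat K_u\eta$ a.e. and $\int_0^T(\widehat L_x\xi+\widehat L_u\eta)\,dt\le0$;
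- $\hat g'(s,t;\xi)\le0$ at every active pair;
- $\sigma(\cdot\,;\xi)$ is finite everywhere.

Let $\nu$ be a finite nonnegative Borel measure on the active pairs, invariant under $(s,t)\mapsto(t,s)$. Its *load* is the vector measure
$$\Phi_\nu(B)=4\int_{B\times[0,T]}(\hat x(s)-\hat x(t))\,d\nu(s,t).\tag{2}$$
Write $\mathscr H=L+p^TK$. We call $\nu$ a *multiplier* if some function $p$ of bounded variation, vanishing outside $[0,T]$, satisfies
$$-dp=\widehat{\mathscr H}_x^T\,dt+d\Phi_\nu,\qquad \widehat{\mathscr H}_u=0\ \text{ a.e.}\tag{3}$$
The first relation is an equality of measures on $[0,T]$ and includes the jumps of $p$ at $0$ and $T$. The second variation of $\nu$ is
$$\Omega_\nu(\xi,\eta)=\int_0^T\widehat{\mathscr H}''(t;\xi,\eta)\,dt+\int\big(2|\xi(s)-\xi(t)|^2-2\sigma(s,t;\xi)\big)\,d\nu,\tag{4}$$
where $\mathscr H''$ is the Hessian form in $(x,u)$.

**Theorem 1** ([15, Theorem 4]). *If $(\hat x,\hat u)$ is a local solution of $(\mathscr D)$, then each regular critical direction $(\xi,\eta)$ has a multiplier $\nu$ with $\Omega_\nu(\xi,\eta)\ge0$.*

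*Remarks.* 1. To obtain this form, adjoin a state with $x_0'=L$ and minimize $x_0(T)-x_0(0)$. Symmetrizing the measure of [15] changes none of the relations. The multiplier of the cost cannot vanish. Otherwise the rank condition would give $p=0$, hence $\Phi_\nu=0$, and then $\nu=0$ because $\int\hat x^Td\Phi_\nu=2d^2\nu([0,T]^2)$. We have normalized it to $1$.

2. Call a set of multipliers *adequate* if, for every regular critical direction, it contains some $\nu$ with $\Omega_\nu(\xi,\eta)\ge0$. Theorem 1 says that the set of all multipliers is adequate. This set has at most $2^{\aleph_0}$ elements.

3. The *index* of $\nu$ is the supremum of the dimensions of linear spaces of regular critical directions on which $\Omega_\nu$ is negative away from the origin.

## 3. STRESSES ON DIAMETERS

In this section $X\subset\mathbf R^3$ is a compact set of diameter at most $d$. Two points of $X$ are *partners* if their distance is $d$. If $y$ is a partner of $x$ and $z\in X$, then
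$$2\langle x-y,x-z\rangle-|x-z|^2=d^2-|z-y|^2\ge0.\tag{5}$$
In particular, any two partners $y,y'$ of $x$ satisfy
$$\langle x-y,x-y'\rangle\ge d^2/2.\tag{6}$$

Let $X_1$ be the set of points with exactly one partner. It is a Borel set, because the points with at least one partner form a compact set and those with at least two form an $F_\sigma$ set. Let $X_3$ be the set of points $x$ for which the vectors $x-y$, with $y$ a partner of $x$, span $\mathbf R^3$.

**Lemma 1.** (a) *The set $X_3$ is countable.*

(b) *If $y_1,\dots,y_k\notin X_1$ are distinct partners of $x$ and $k\le3$, then the vectors $x-y_i$ are linearly independent.*

*Proof.* (a) Let $\mathscr C(x)$ be the convex cone generated by the vectors $x-y$, with $y$ a partner of $x$. By (5), each nonzero $e\in\mathscr C(x)$ satisfies $\langle e,x-z\rangle>0$ for all $z\in X\setminus\{x\}$. Hence the cones of distinct points have no nonzero vector in common, and only countably many of them have interior points.

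(b) The vectors $x-y_i$ have equal length and, by (6), mutual angles at most $\pi/3$. No two are parallel. If three lie in a plane, one is strictly between the others, say
$$x-y_3=c_1(x-y_1)+c_2(x-y_2),\qquad c_1,c_2>0.$$
The strict triangle inequality gives $c_1+c_2>1$. For $z\in X\setminus\{x\}$, (5) then yields $2\langle x-y_3,x-z\rangle>|x-z|^2$, that is, $|z-y_3|<d$. Thus $y_3\in X_1$, a contradiction. □

**Lemma 2.** *Among $k\ge4$ points of $\mathbf R^3$, at most $2k-2$ unordered pairs realize the diameter.*

*Proof.* See [11], [12], [16], or [17]. □

A *stress* is a finite signed Borel measure $\omega$ on the ordered pairs of partners that is invariant under $(x,y)\mapsto(y,x)$ and satisfies $\int_{B\times X}(x-y)\,d\omega=0$ for every Borel set $B\subset X$.

**Theorem 2.** *Every stress is concentrated on the countable set $X_3\times X_3$. A stress with only finitely many atoms is zero.*

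*Proof.* Let $\mu$ be the first marginal of $|\omega|$. Disintegrate $\omega$ over $\mu$ into signed measures $\omega_x$ of total variation one, carried by the partners of $x$. Then
$$\int(x-y)\,d\omega_x(y)=0\quad\text{for $\mu$-a.e. }x.\tag{7}$$
This is impossible for $x\in X_1$, so $|\omega|(X_1\times X)=0$. By symmetry $|\omega|(X\times X_1)=0$. Thus almost every $\omega_x$ is carried by partners outside $X_1$.

By (7) and Lemma 1(b), for almost every $x$ the measure $\omega_x$ cannot be carried by three or fewer points. Such an $x$ has at least four partners outside $X_1$, so $x\in X_3$, again by Lemma 1(b). Symmetry gives the first assertion.

Suppose that $\omega\ne0$ has finitely many atoms. They carry all of $\omega$ and form the edges of a finite graph. We have just seen that each vertex of this graph has degree at least four. If there are $k$ vertices, there are at least $2k$ edges, contrary to Lemma 2. □

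## 4. CONTROL PROBLEMS IN DIMENSION AT MOST THREE

**Theorem 3.** *Let $n\le3$, and let $(\hat x,\hat u)$ be a local solution of $(\mathscr D)$ with $\hat x$ injective. Assume one of the following:*

(a) *$\hat u$ is piecewise continuous;*

(b) *$K$ is affine in $u$ and $L$ is strictly convex in $u$.*

*Then there is exactly one multiplier $\nu$, and $\Omega_\nu(\xi,\eta)\ge0$ for all regular critical directions.*

*Remarks.* 1. Injectivity is needed for uniqueness. If $\hat x$ rests at the two ends of a diameter during two time intervals, the load of a measure on the product of these intervals depends only on its marginals.

2. Assumptions (a) and (b) serve only to exclude infinitely many atoms. We do not know whether Theorem 2 holds without that restriction.

*Proof of Theorem 3.* A multiplier exists by Theorem 1, applied to the zero direction. The second relation in (3) gives
$$p^T=-\widehat L_u\widehat K_u^T(\widehat K_u\widehat K_u^T)^{-1}\quad\text{a.e.}\tag{8}$$
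By the first relation, all multipliers therefore have the same load $\Phi$, and $\Phi(\{t\})=p(t-)-p(t+)$.

We claim that $\Phi$ has finitely many atoms. Under (a) this follows from (8). Under (b), fix $t\in\,]0,T[$ and suppress the arguments $(t,\hat x(t))$. Every essential cluster value $u^\pm$ of $\hat u$ at $t\pm$ solves
$$L_u(u^\pm)+p(t\pm)^TK_u=0 .$$
By strict convexity each of these two equations has at most one solution. Since $\hat u$ is bounded, it has essential one-sided limits $u^\pm$, and $\hat x$ has one-sided derivatives $K(u^\pm)$.

If $(t,r)$ is active, then $|\hat x(\cdot)-\hat x(r)|^2$ is maximal at $t$, so
$$\langle\hat x(t)-\hat x(r),K_u(u^+-u^-)\rangle\le0.$$
Integrating over $\{t\}\times[0,T]$ against a multiplier, we obtain
$$(L_u(u^+)-L_u(u^-))(u^+-u^-)=\Phi(\{t\})^TK_u(u^+-u^-)\le0 .$$
Strict convexity forces $u^+=u^-$. Then $\Phi(\{t\})^TK_u=0$, and so $\Phi(\{t\})=0$. This proves the claim.

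If a multiplier has an atom at $(s,t)$, then (2) and (6) give $\langle\Phi(\{s\}),\hat x(s)-\hat x(t)\rangle>0$. Hence $s$, and by symmetry $t$, is an atom of $\Phi$. So every multiplier has finitely many atoms.

Finally, $\hat x$ is a homeomorphism onto a compact set $X\subset\mathbf R^n\subset\mathbf R^3$. It transports the difference of two multipliers to a stress with finitely many atoms, which vanishes by Theorem 2. The inequality now follows from Theorem 1. □

## 5. NINE ARCS IN FOUR DIMENSIONS

In this section $n=4$, $K=u$, and $d=\sqrt3$. A direction is then determined by $\xi$. We identify $\mathbf R^4$ with $\mathbf C^2$, keeping the real inner product, and put $\zeta=e^{2\pi i/3}$. For $v=(j,k)\in(\mathbf Z/3\mathbf Z)^2$ let
$$\gamma_v(\tau)=(\zeta^j\cos\tau,\ \zeta^k\sin\tau),\qquad \pi/6\le\tau\le\pi/3 .$$

An ordered pair $e=(v,v')$ is an *edge* if $v-v'=(a,b)$ with $a,b\in\{1,-1\}$. The letters $v,v',a,b$ will always be attached to $e$ in this way, and $ab$ is the *sign* of $e$. There are 18 edges of each sign, and the graph is connected. For an edge,
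$$|\gamma_v(s)-\gamma_{v'}(t)|^2=2+\cos(s-t).\tag{9}$$
If $v$ and $v'$ have the same first component, the squared distance is at most $2-2\cos s\cos t+\sin s\sin t<3$. The case of equal second components is analogous.

The point $\gamma_v(\tau)$ and its two neighbours of a given sign add up to zero. Hence
$$\sum_{v':\,ab=1}(\gamma_v-\gamma_{v'})=\sum_{v':\,ab=-1}(\gamma_v-\gamma_{v'})=3\gamma_v.\tag{10}$$

We join the arcs into one trajectory. Their convex hull $\Gamma$ has diameter $\sqrt3$. It contains a product of two triangles centred at $0$, so $0$ is an interior point. An interior point of $\Gamma$ is at distance less than $\sqrt3$ from every point of $\Gamma$.

Fix a nondegenerate compact interval $I\subset\,]\pi/6,\pi/3[$ and a smooth function $r$ with values in $]0,1]$ that equals $1$ exactly on $I$. The nine arcs $r\gamma_v$ are disjoint and lie in the interior of $\Gamma$ for $\tau\notin I$. By general position they can be connected, within that interior, into a $C^\infty$ embedded arc $\hat x\colon[0,T]\to\mathbf R^4$ such that
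$$\hat x(t_v+\tau)=\gamma_v(\tau)\qquad(\tau\in I)$$
for suitable numbers $t_v$. The active pairs are exactly the pairs $(t_v+\tau,t_{v'}+\tau)$ with $(v,v')$ an edge and $\tau\in I$.

Put $\hat u=\hat x'$. For a function $\xi$ on $[0,T]$, write
$$\xi_v(\tau)=\xi(t_v+\tau),\qquad \hat g_e'(s,t;\xi)=\hat g'(t_v+s,t_{v'}+t;\xi).$$

Let $w\ge0$ be smooth, with compact support in the interior of $I$. We say that $L$ *has weight* $w$ if $\widehat L_u=0$, if $\widehat L_x(t_v+\tau)=-24w(\tau)\gamma_v(\tau)^T$ for $\tau\in I$, and if $\widehat L_x=0$ at all other times.

**Lemma 3.** *Let $L$ have weight $w$. The multipliers are exactly the measures $\nu_\theta$, with $\theta$ measurable and $|\theta|\le w$, whose part on the active pairs of each edge $e$ is*
$$\lambda_e(\tau)\,d\tau,\qquad\lambda_e=w+ab\,\theta .$$

*Proof.* Regard the part of $\nu$ belonging to $(v,v')$ as a measure $\nu_{vv'}$ on $I$. Relations (3) mean that $p=0$ and that, for each $v=(j,k)$,
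$$\sum_{v'}(\gamma_v-\gamma_{v'})\,d\nu_{vv'}=6w\gamma_v\,d\tau .$$
By (10), each $\nu_\theta$ satisfies this. Conversely, inner products with $\gamma_v$, $(i\zeta^j,0)$, and $(0,i\zeta^k)$ give
$$\sum_{v'}\nu_{vv'}=4w\,d\tau,\qquad\sum_{v'}a\,\nu_{vv'}=\sum_{v'}b\,\nu_{vv'}=0 .$$
The four measures are nonnegative, so $\nu_{vv'}=(w+ab\,\theta_v)\,d\tau$ with $|\theta_v|\le w$. Since $\nu$ is symmetric and the graph is connected, $\theta_v$ does not depend on $v$. □

Define
$$D_e\xi(\tau)=\partial_s\hat g_e'(s,\tau;\xi)\big|_{s=\tau}=2\langle\gamma_v',\xi_v-\xi_{v'}\rangle+2\langle\gamma_v-\gamma_{v'},\xi_v'\rangle$$
and the quadratic form
$$R_\theta(\xi)=\sum_e\int_I\lambda_e\big(2|\xi_v-\xi_{v'}|^2+(D_e\xi)^2\big)\,d\tau .\tag{11}$$
We use the same letter for a quadratic form and its symmetric bilinear form.

Let $\alpha,\beta$ be smooth real functions with compact support in the interior of $I$. The *twist* generated by $(\alpha,\beta)$ is given by
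$$\xi_v(\tau)=(i\alpha(\tau)\zeta^j\cos\tau,\ i\beta(\tau)\zeta^k\sin\tau)\qquad(\tau\in I)$$
and by $\xi=0$ at all other times. We put $A=\alpha'\cos^2\tau$ and $B=\beta'\sin^2\tau$.

**Lemma 4.** *Let $L$ have weight $w$. Every twist $\xi$ is a regular critical direction, $D_e\xi=\sqrt3(aA+bB)$, and*
$$\Omega_{\nu_\theta}(\xi)=\int_0^T\widehat L''(t;\xi,\xi')\,dt+R_\theta(\xi),\qquad R_\theta(\xi)=R_0(\xi)+216\int_I\theta AB\,d\tau .\tag{12}$$

*Proof.* Since $\xi_v\perp\gamma_v$, the first variation of $J$ vanishes. From $\langle\zeta^{j-a},i\zeta^j\rangle=-a\sqrt3/2$ we get
$$\hat g_e'(s,t;\xi)=\sqrt3\,\big[a\cos s\cos t\,(\alpha(s)-\alpha(t))+b\sin s\sin t\,(\beta(s)-\beta(t))\big].\tag{13}$$
This vanishes for $s=t$ and gives the formula for $D_e\xi$.

Let $\tau$ be interior to $I$. By (9) and (13), the quotient in (1) tends to $-\frac12(D_e\xi(\tau))^2$ as $(s,t)\to(\tau,\tau)$ with $s\ne t$. If $D_e\xi(\tau)\ne0$, then $\hat g_e'$ is positive on one side of the diagonal near $(\tau,\tau)$, so (1) applies. If $D_e\xi(\tau)=0$, both clauses of the definition give $\sigma=0$. Near the ends of $I$ the twist vanishes. Thus $-2\sigma=(D_e\xi)^2$ at every active pair. This proves regularity and the first formula in (12).

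The quantity $|\xi_v-\xi_{v'}|^2=3(\alpha^2\cos^2\tau+\beta^2\sin^2\tau)$ is the same for all edges, and $(D_e\xi)^2=3(A^2+B^2)+6abAB$. Summing over the 36 edges gives the second formula. □

## 6. PROBLEMS THAT NEED MANY MULTIPLIERS

We first build an integrand on an arbitrarily short part of the nine arcs. It has two directions that demand incompatible multipliers. The main work is to show that $\hat x$ is nevertheless a minimizer.

**Lemma 5.** *Let $U$ be an open subinterval of $I$. There exist*

- *a function $w\ge0$ in $C_c^\infty(U)$,*
- *an injective linear map $q\mapsto\xi^q$ from $\mathbf R^2$ to the twists generated by functions in $C_c^\infty(U)$,*
- *a polynomial $\Lambda(t,\xi,\eta)$ of degree four in $(\xi,\eta)$, convex in $\eta$, with $C^\infty$ coefficients supported in $\bigcup_v(t_v+U)$,*

*with the following properties.*

(a) *$\Lambda$ has no constant term, and its linear part at $t=t_v+\tau$ is $-24w(\tau)\langle\gamma_v(\tau),\xi\rangle$.*

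(b) *$\int_0^T\Lambda(t,\xi,\xi')\,dt\ge0$ whenever $\hat x+\xi$ is Lipschitz and has diameter at most $\sqrt3$.*

(c) *For each measurable $\theta$ with $|\theta|\le w$ there are $s_1\in[-1,1]$ and $s_2\in\mathbf R$ such that, for all $q$,*
$$\int_0^T\Lambda''(t;\xi^q,(\xi^q)')\,dt+R_\theta(\xi^q)=-|q|^2+s_1(q_1^2-q_2^2)+s_2q_1q_2,\tag{14}$$
*where $\Lambda''$ is the Hessian form at $(\xi,\eta)=0$.*

*Proof. Step 1: the twists and the weight.* Fix a nondegenerate compact interval $U'\subset U$. Let $\chi_0,\chi_1,\chi_2$ be nonzero, nonnegative smooth functions, supported from left to right in three disjoint compact intervals interior to $U'$.

Define $(\alpha^q,\beta^q)$ on $U$ by the value $(q_1,q_2)$ at the left end of $U'$ and by
$$(\alpha^q)'\cos^2\tau=(q_1+q_2)\chi_1+q_1\chi_2,\qquad(\beta^q)'\sin^2\tau=(q_1-q_2)\chi_1+q_2\chi_2 .$$
Take $\chi_1,\chi_2$ so small that $q\mapsto(\alpha^q(\tau),\beta^q(\tau))$ is invertible for every $\tau$.

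Choose $\psi\ge0$ in $C_c^\infty(U)$ equal to $1$ on $U'$, and $\tilde\psi\in C_c^\infty(U)$ equal to $1$ near $\operatorname{supp}\psi$. Let $\xi^q$ be the twist generated by $(\tilde\psi\alpha^q,\tilde\psi\beta^q)$. Put $\xi^+=\xi^{(1,0)}$ and $\xi^-=\xi^{(0,1)}$.

Let $w=\chi_0+w_1+w_2$, where $w_1$ and $w_2$ are the multiples of $\chi_1$ and $\chi_2$ for which
$$216\int w_1\chi_1^2\,d\tau=1,\qquad216\int w_2\chi_2^2\,d\tau=4 .$$
By (12),
$$R_\theta(\xi^q)=R_0(\xi^q)+s_1(q_1^2-q_2^2)+s_2q_1q_2,\qquad s_l=216\int\theta\chi_l^2\,d\tau,\tag{15}$$
and $|s_1|\le1$ when $|\theta|\le w$.

Let $Z$ be the Hilbert space of families $\rho=(\rho_v)$ with $\rho_v\in H^1(U';\mathbf R^4)$. Denote its norm by $\|\cdot\|$, and the $L^4(U')$ norm by $\|\cdot\|_4$. The restrictions of the $\xi^q$ form a plane $W\subset Z$. Near $\operatorname{supp}\psi$ we have smooth linear coordinates $z_v\in\mathbf R^4$, defined by
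$$\rho_v=z_{v1}\xi_v^++z_{v2}\xi_v^-+z_{v3}\gamma_v+z_{v4}\gamma_v' .$$

*Step 2: two null directions.* Integration by parts in (11) gives
$$-R_{\pm w_1}(\xi^\pm,\rho)=\sum_v\int\sum_{l=1}^4f_l^\pm z_{vl}\,d\tau$$
with smooth functions $f_l^\pm$ supported in $\operatorname{supp}w$. These functions do not depend on $v$. Indeed, the isometries $\operatorname{diag}(\zeta^j,\zeta^k)$ permute the arcs and their frames transitively and preserve $(a,b)$.

By (15), $R_{w_1}(\xi^+,\xi^-)=R_{-w_1}(\xi^+,\xi^-)$, which means that $\int f_2^+=\int f_1^-$. So there is a smooth $h$, supported in the interior of $U'$, with $h'=f_2^+-f_1^-$. Define
$$P(\rho)=\sum_v\int\Big[f_1^+z_{v1}^2+f_2^-z_{v2}^2+2f_2^+z_{v1}z_{v2}+2hz_{v1}'z_{v2}+2\sum_{l=3}^4(f_l^+z_{v1}+f_l^-z_{v2})z_{vl}\Big]d\tau$$
and $Q_\theta=P+R_\theta$. The coordinates of $\xi^+$ and $\xi^-$ are $(1,0,0,0)$ and $(0,1,0,0)$. Substituting them and integrating $hz_{v1}'$ by parts, we find
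$$Q_{w_1}(\xi^+,\rho)=Q_{-w_1}(\xi^-,\rho)=0\qquad(\rho\in Z).\tag{16}$$
Together with (15), this gives $Q_0(\xi^\pm)=-1$ and $Q_0(\xi^+,\xi^-)=0$. Therefore
$$Q_\theta(\xi^q)=-|q|^2+s_1(q_1^2-q_2^2)+s_2q_1q_2 .\tag{17}$$

For each $q$ put $\mu=\min(|q_1|,|q_2|)$ and
$$\theta(q)=\begin{cases}w_1+(q_2/q_1)w_2,&|q_2|\le|q_1|,\\-w_1+(q_1/q_2)w_2,&|q_1|<|q_2|,\end{cases}$$
where $0/0=0$. Then $|\theta(q)|\le w$, and
$$Q_{\theta(q)}(\xi^q)=2\mu^2,\qquad|Q_{\theta(q)}(\xi^q,\rho)|\le C\mu\|\rho\| .\tag{18}$$
The equality follows from (17). For the inequality, consider the first case and write $\xi^q=q_1\xi^++q_2\xi^-$. Since $Q_\theta$ is affine in $\theta$, (16) gives $|q_1Q_{\theta(q)}(\xi^+,\rho)|\le C|q_2|\|\rho\|$. The term with $q_2\xi^-$ obeys the same bound. The second case is analogous.

*Step 3: coercivity transverse to $W$.* Put
$$S(\rho)=\sum_v\int\psi\,(|z_v'|^2+z_{v3}^2+z_{v4}^2)\,d\tau,\qquad S_0(\rho)=\sum_e\int\chi_0\,\hat g_e'(\tau,\tau;\rho)^2\,d\tau .$$
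Let $S_1\le S$ be the first expression with the integral restricted to $U'$. These three nonnegative forms vanish on each $\xi^q$.

Conversely, let $S_1(\rho)=S_0(\rho)=0$. Then $\rho_v=\xi_v^{q(v)}$ for some constants $q(v)\in\mathbf R^2$. Where $\chi_0>0$, the computation of (13) gives
$$a\,(q_1(v)-q_1(v'))\cos^2\tau+b\,(q_2(v)-q_2(v'))\sin^2\tau=0 .$$
This holds on an interval, so $q(v)=q(v')$ for every edge, and $\rho\in W$.

The form $S_1(\rho)+\|\rho\|_{L^2}^2$ is equivalent to $\|\rho\|^2$, and $Z$ embeds compactly in $L^2$. Hence there is $\kappa>0$ such that
$$S_1(\rho)+S_0(\rho)\ge\kappa\|\rho\|^2\qquad(\rho\perp W).\tag{19}$$

*Step 4: the constraint at shifted times.* Let
$$\ell(\xi)=-24\sum_v\int w\langle\gamma_v,\xi_v\rangle\,d\tau .$$
Fix $\theta=c_1w_1+c_2w_2$ with $|c_1|,|c_2|\le1$. The estimates of this step are uniform in $(c_1,c_2)$, since the expressions being estimated are affine in these parameters.

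For $\xi=\xi^q+\rho$ with $\rho\in Z$, put $\delta_e=D_e\xi^q$ on $U'$ and
$$g_e(s,t)=|(\gamma_v+\xi_v)(s)-(\gamma_{v'}+\xi_{v'})(t)|^2-3 .$$
The function $\delta_e$ is linear in $q$ and vanishes outside the supports of $\chi_1$ and $\chi_2$. So $\tau\mapsto\tau+\delta_e(\tau)$ is a diffeomorphism of $U'$ when $q$ is small. We claim that, for such $q$,
$$\begin{aligned}G&:=\ell(\xi)+\sum_e\int\lambda_e\,g_e(\tau+\delta_e,\tau)\,d\tau\\&\ge\tfrac12R_\theta(\xi^q)+R_\theta(\xi^q,\rho)-C|q|^4-C|q|^2\|\rho\| .\end{aligned}\tag{20}$$

To prove this, let $y_e=(\gamma_v+\xi_v^q)(\tau+\delta_e)-(\gamma_{v'}+\xi_{v'}^q)(\tau)$. Expand the square in $g_e$ and discard the nonnegative term quadratic in $\rho$. As $\ell(\xi^q)=0$, we get $G\ge G_0(q)+G_1(q,\rho)$, where
$$G_0(q)=\sum_e\int\lambda_e(|y_e|^2-3)\,d\tau,$$
$$G_1(q,\rho)=\ell(\rho)+2\sum_e\int\lambda_e\langle y_e,\rho_v(\tau+\delta_e)-\rho_{v'}(\tau)\rangle\,d\tau .$$

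By (9) and (13),
$$|y_e|^2-3=-\tfrac12\delta_e^2+\delta_eD_e\xi^q+|\xi_v^q-\xi_{v'}^q|^2+O(|q|^3).$$
Thus the second-order Taylor polynomial of the smooth function $G_0$ is $\frac12R_\theta(\xi^q)$. Replacing $(q,v,v')$ by $(-q,-v,-v')$ leaves $\lambda_e$ and $\delta_e$ unchanged and replaces $y_e$ by its complex conjugate. Hence $G_0$ is even, and
$$G_0(q)=\tfrac12R_\theta(\xi^q)+O(|q|^4).$$

In the terms of $G_1$ that contain $\rho_v(\tau+\delta_e)$, take $\tau+\delta_e$ as the variable of integration. This gives
$$G_1(q,\rho)=\sum_v\int\langle F_v(q,\tau),\rho_v(\tau)\rangle\,d\tau$$
with $F_v$ smooth in $(q,\tau)$. By (10), $F_v(0,\cdot)=0$. So $G_1$ differs from its part linear in $q$ by $O(|q|^2\|\rho\|)$. For smooth $\rho$, differentiation in the original expression shows that this linear part is
$$\sum_e\int\lambda_e\big(2\langle\xi_v^q-\xi_{v'}^q,\rho_v-\rho_{v'}\rangle+\delta_eD_e\rho\big)\,d\tau=R_\theta(\xi^q,\rho).$$
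By density the same is true for all $\rho\in Z$. This proves (20).

*Step 5: minimality.* Put $E=\ell+\frac12P+MS$, with $M\ge1$ to be chosen. Let $\hat x+\xi$ be Lipschitz with diameter at most $\sqrt3$, so that $g_e\le0$. In $Z$, write $\xi=\xi^q+\rho$ with $\rho\perp W$, and take $\theta=\theta(q)$.

Suppose first that $\|\xi\|$ is so small that (20) applies and $|g_e(\tau,\tau)|\le1/(2M)$ on $U'$. Since $g_e(\tau,\tau)=\hat g_e'(\tau,\tau;\xi)+|\xi_v-\xi_{v'}|^2$, we have
$$-g_e(\tau,\tau)\ge2Mg_e(\tau,\tau)^2\ge M\hat g_e'(\tau,\tau;\xi)^2-2M|\xi_v-\xi_{v'}|^4 .$$
On $\operatorname{supp}\chi_0$ we have $\delta_e=0$ and $\lambda_e=\chi_0$. Elsewhere we use only $\lambda_eg_e\le0$. It follows that
$$\ell(\xi)\ge G+MS_0(\rho)-CM\|\xi\|^4 .$$
Add $\frac12P(\xi)+MS(\xi)$ to both sides. Then use $S(\xi)\ge S_1(\rho)$, the estimates (18)–(20), and $2|q|^2\|\rho\|\le|q|^4+\|\rho\|^2$. We obtain
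$$E(\xi)\ge\mu^2-C\mu\|\rho\|+(M\kappa-C)\|\rho\|^2-CM\|\xi\|^4,$$
with $C$ independent of $M$. Fix $M$ so large that the first three terms add up to at least $\|\rho\|^2$. From now on constants may depend on $M$.

Since $W$ is finite dimensional, $\|\xi\|\le C(\|\xi\|_4+\|\rho\|)$. Hence there is $r_0>0$ such that
$$E(\xi)\ge\|\rho\|^2-C\|\rho\|^4-C\|\xi\|_4^4\ge-C\|\xi\|_4^4\qquad\text{if }\|\xi\|\le r_0 .$$

Now let $\|\xi\|>r_0$. For some $\kappa_1>0$,
$$S(\xi)\ge\kappa_1\|\xi\|^2-C\|\xi\|_4^2,\qquad|P(\xi)|\le C\|\xi\|\,\|\xi\|_4,\qquad|\ell(\xi)|\le C\|\xi\|_4 .$$
Thus $E(\xi)\ge\frac12\kappa_1r_0^2-C(\|\xi\|_4+\|\xi\|_4^2)$. By Young's inequality, there is $M'>0$ such that $E(\xi)\ge-M'\|\xi\|_4^4$ in both cases.

Let $\Lambda$ be the integrand of
$$E(\xi)+M'\sum_v\int\psi|\xi_v|^4\,d\tau .$$
Then (a) and (b) hold. The derivative of $\xi$ enters $P$ affinely and $S$ convexly, so $\Lambda$ is convex in $\eta$. Finally, the second variation of this functional is $P+2MS$, and $S(\xi^q)=0$. So (c) follows from (17). □

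**Theorem 4.** *Let $n\ge4$, $K=u$, and $d=\sqrt3$, and let $\hat x$ be the smooth embedded arc of Section 5, placed in $\mathbf R^4\times\{0\}\subset\mathbf R^n$. In both statements below, $L$ is a polynomial of degree four in $(x,u)$ with $C^\infty$ coefficients in $t$.*

(i) *There is an $L$, strictly convex in $u$, for which $(\hat x,\hat u)$ is the unique global solution of $(\mathscr D)$, every adequate set of multipliers has cardinality $2^{\aleph_0}$, and every multiplier has infinite index.*

(ii) *For each $N\ge1$ there are $L$ and $\varepsilon>0$ such that $L_{uu}\ge\varepsilon\,\mathrm{Id}$ everywhere,*
$$J(x,u)\ge J(\hat x,\hat u)+\varepsilon\|x-\hat x\|_{H^1}^2$$
*for all admissible arcs, every adequate set has at least $2^N$ elements, and every multiplier has index at least $N$.*

*Remarks.* 1. Apart from the dimension, these problems satisfy all hypotheses of Theorem 3, including both (a) and (b). So the bound $n\le3$ there is sharp. By Remark 2 after Theorem 1, the cardinality in (i) is the largest possible.

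2. The proof of Lemma 4 shows that, on twists, the only term of (4) that depends on the multiplier is the integral of $\sigma$.

3. The diameter also appears in [15] as an objective. The arc $\hat x$ is the unique minimizer of $\max_{s,t}|x(s)-x(t)|^2$ subject to $x'=u$ and $J(x,u)\le J(\hat x,\hat u)$. For that problem, [15, Theorem 4] has the same directions and, up to a positive factor, the same multipliers and second variations. Both lower bounds therefore hold for it too.

4. In (i) the matrix $\widehat L_{uu}(t)$ is singular at some times. We do not know whether a finite adequate set must exist when it is uniformly positive definite.

*Proof of Theorem 4.* It suffices to treat $n=4$. For larger $n$, add to $L$ the squared norms of the remaining components of $x$ and $u$. Projection onto $\mathbf R^4$ does not increase the diameter, and the multipliers and their second variations on twists are unchanged.

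(i) Choose disjoint open intervals $U_1,U_2,\dots$ inside a compact subinterval of the interior of $I$. Let $w^{(k)}$, $\xi_k^q$, and $\Lambda_k$ be given by Lemma 5 for $U_k$. Take $\varepsilon_k>0$ so small that the coefficients of $\sum\varepsilon_k\Lambda_k$ converge in $C^\infty$. Set
$$L(t,x,u)=\sum_k\varepsilon_k\Lambda_k(t,x-\hat x(t),u-\hat u(t))+|x-\hat x(t)|^4+|u-\hat u(t)|^4 .$$
This function is strictly convex in $u$. By Lemma 5(b), $(\hat x,\hat u)$ is the unique global solution.

The integrand has weight $w=\sum\varepsilon_kw^{(k)}$. By Lemma 3, any multiplier is $\nu_\theta$ with $\theta=\sum\varepsilon_k\theta_k$ and $|\theta_k|\le w^{(k)}$. Let $T_k(q)$ be the right side of (14) for $\theta_k$, and let $s^{(k)}\in[-1,1]$ be its coefficient $s_1$. If $\xi=\sum_k\xi_k^{q^k}$ converges in $C^\infty$, then $\xi$ is a twist. Since the $U_k$ are disjoint, Lemma 4 gives
$$\Omega_{\nu_\theta}(\xi)=\sum_k\varepsilon_kT_k(q^k).\tag{21}$$

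Each $T_k$ has trace $-2$, so $T_k(q^k)\le-1$ for some unit vector $q^k$. By (21), $\Omega_{\nu_\theta}$ is negative definite on the linear span of the corresponding twists. Hence the index is infinite.

Next choose $r_k>0$ so small that, for every sequence of signs $\varsigma=(\varsigma_k)$, the series $\xi^\varsigma=\sum r_k\xi_k^{\varsigma_k}$ converges in $C^\infty$. Then
$$\Omega_{\nu_\theta}(\xi^\varsigma)=\sum_k\varepsilon_kr_k^2\,(\varsigma_ks^{(k)}-1).$$
All terms are nonpositive, so the sum is nonnegative only if $\varsigma_k=s^{(k)}$ for every $k$. Thus each multiplier serves at most one of the $2^{\aleph_0}$ directions $\xi^\varsigma$.

(ii) Use $N$ of the intervals and set
$$L(t,x,u)=\sum_{k=1}^N\Lambda_k(t,x-\hat x(t),u-\hat u(t))+\varepsilon\big(|x-\hat x(t)|^2+|u-\hat u(t)|^2\big).$$
The bound on $L_{uu}$ and the growth estimate follow from Lemma 5. For sufficiently small $\varepsilon\in\,]0,1]$, independent of $\theta$, every twist $\xi=\sum_{k\le N}\xi_k^{q^k}$ satisfies
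$$\Omega_{\nu_\theta}(\xi)=\sum_{k=1}^NT_k(q^k)+2\varepsilon\|\xi\|_{H^1}^2\le\sum_{k=1}^N\Big(T_k(q^k)+\frac{|q^k|^2}{2N}\Big).$$
The trace argument shows that the index is at least $N$.

For $\xi^\varsigma=\sum_{k\le N}\xi_k^{\varsigma_k}$, the right side equals $\frac12+\sum_k(\varsigma_ks^{(k)}-1)$. If it is nonnegative, then $\varsigma_ks^{(k)}\ge\frac12$ for every $k$, and this determines $\varsigma$. So each multiplier serves at most one of these $2^N$ directions. □
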